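\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\epsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Iteration Complexity of Threshold Saturation\\ in Spatially Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many iterations of message-passing are needed for threshold saturation in noisy compressed sensing. The minimum is taken over all long-memory message-passing (LM-MP) algorithms with Lipschitz updates and all sensing matrices that are orthogonally invariant within each section, with any coupling graph, seed, and power allocation. Under explicit scalar conditions, $\Theta(\eps^{-3/2})$ iterations are necessary and sufficient to bring every section to the error of the good fixed point at a compression rate within $\eps$ of the potential threshold. Homogeneous coupling, including the usual terminated chain, needs $\Omega(\eps^{-2})$ iterations. The optimal order is attained by memoryless orthogonal approximate message-passing (OAMP) and a new coupling whose width has a sine-squared profile. The conditions are verified for every finite alphabet at small compression rates and for sufficiently sparse Bernoulli--Gaussian signals.
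\end{abstract}

\section{Introduction}
Consider a signal $\bs{x}\in\mathbb{R}^{LN}$ with independent and identically distributed (i.i.d.) elements, divided into sections $\bs{x}[1],\ldots,\bs{x}[L]\in\mathbb{R}^{N}$. The task is to estimate it from
\begin{equation}\label{model}
\bs{y}=\bs{H}\bs{V}\bs{x}+\bs{w},\qquad
\bs{V}=\mathrm{diag}(\bs{V}[1],\ldots,\bs{V}[L]).
\end{equation}
In (\ref{model}), $\bs{H}\in\mathbb{R}^{M\times LN}$ is an arbitrary deterministic matrix, the $\bs{V}[l]$ are Haar orthogonal matrices, and $\bs{w}\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M})$. The signal, the noise, and the $\bs{V}[l]$ are independent, and both $\bs{H}$ and $\bs{V}$ are known. Any random sensing matrix whose law is invariant under rotations within each section has this form after conditioning on $\bs{H}$. Examples are the spatially coupled Gaussian matrices of \cite{Krzakala,Donoho} and the spatially coupled orthogonally invariant matrices of \cite{TakeuchiLM,TakeuchiOAMP}.

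Spatial coupling \cite{Kudekar} lets message-passing escape a bad fixed point whenever a better fixed point has a lower potential \cite{Yedla,TTK}. This phenomenon is called threshold saturation. With it, approximate message-passing (AMP) reaches the information-theoretic compression limit \cite{Krzakala,Donoho}.

Orthogonal AMP (OAMP) \cite{Ma,Rangan} extends AMP beyond i.i.d.\ matrices, and coupled orthogonal matrices were studied with the replica method in \cite{Wen}. Takeuchi \cite{TakeuchiLM,TakeuchiOAMP} established rigorous state evolution for OAMP and for general long-memory message-passing (LM-MP) in coupled systems. The experiment in \cite{TakeuchiLM} plots the largest mean-square error (MSE) over the sections against the overall compression rate, after a fixed number of iterations. It shows a gain in threshold, together with losses due to the termination and to a change of spectrum. This suggests asking for the best such trade-off over all couplings and all LM-MP algorithms.

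In a terminated chain, a reconstruction wave moves at a speed proportional to the potential gap \cite{Aref,Caltagirone,ElKhatib}. To operate within $\eps$ of the threshold, the chain must be of order $1/\eps$ coupling widths long, so one expects $\eps^{-2}$ iterations. Cheaper terminations \cite{KMRU}, shortcuts \cite{TakeuchiSW}, non-uniform weights \cite{CZ,Schmalen}, and multidimensional coupling \cite{Kasai} have been studied. For several code ensembles on the erasure channel, a lower bound of order $1/\eps$ is known \cite{Sason}. To our knowledge, no converse valid for all couplings has been available, and no coupling has been shown to improve the exponent $2$.

This paper proves that the optimal exponent is $3/2$ (Theorem~\ref{thm_main}). Thus, the least excess compression rate with $T$ iterations is of order $T^{-2/3}$. We also prove that a homogeneous coupling cannot improve the exponent $2$, whatever its graph and however much memory is used (Theorem~\ref{thm_hom}).

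The exponents have a simple explanation. Every section has to cross a barrier of the potential. The potential can decrease by only $O(\eps)$ in total, which forces a typical section to spend order $1/\eps$ iterations on the barrier. A homogeneous design can hold a fraction $O(\eps)$ of its sections there at one time. A general design can hold a fraction of order $\sqrt{\eps}$, because moving measurements and power between sections changes the local potentials at first order and has a cost only at second order.

\section{Unified Bound on State Evolution}
A \emph{design} consists of $L$ and a sequence of matrices $\bs{H}$, indexed by $N$, with $M=O(N)$ and bounded spectral norm. An \emph{LM-MP algorithm} with $T$ iterations computes $LN\times K$ matrices
\begin{align}
\bs{X}_{\A,t}&=\bs{V}^{\T}\bs{\phi}_{t}(\bs{y},\bs{V}\bs{X}_{\B,1},\ldots,\bs{V}\bs{X}_{\B,t-1}),\label{modA}\\
\bs{X}_{\B,t}&=\bs{\psi}_{t}(\bs{X}_{\A,1},\ldots,\bs{X}_{\A,t})\label{modB}
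\end{align}
for $t=1,\ldots,T$. Its estimate $\hat{\bs{x}}$ is the first column of $\bs{X}_{\B,T}$, and $\mathrm{MSE}_{l}=N^{-1}\mathbb{E}\|\hat{\bs{x}}[l]-\bs{x}[l]\|^{2}$. The integers $L,K,T$ are fixed as $N\to\infty$.

As in \cite{TakeuchiLM}, we call (\ref{modA}) module~A and (\ref{modB}) module~B. The deterministic maps $\bs{\phi}_{t},\bs{\psi}_{t}$ may depend on $\bs{H}$ and need not be separable. We require only that their Lipschitz constants be $O(1)$ and their norms at the origin be $O(\sqrt{N})$. Coupled AMP, OAMP, and their damped and long-memory variants have this form once their scalar coefficients are replaced by deterministic limits. A linear filter over the entire system counts as one iteration.

\begin{assumption}\label{as_x}
The signal elements are distributed as a non-Gaussian variable $X$ with zero mean and unit variance. For each $s>0$, the denoiser $\eta_{s}(h)=\mathbb{E}[X\,|\,sX+\sqrt{s}Z=h]$ is Lipschitz, where $Z\sim\mathcal{N}(0,1)$ is independent of $X$.
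\end{assumption}

Let $I(s)$ and $m(s)$ be the mutual information and the minimum MSE (MMSE) of this scalar channel, whose signal-to-noise ratio (SNR) is $s$. They are continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Moreover, $I'=m/2$, and $-m'$ is the second moment of the posterior variance \cite{Guo}. Define
\[
\Gamma(s)=\frac{1}{m(s)}-s,\qquad \varphi(s)=sm(s)=\frac{s}{s+\Gamma(s)}.
\]
We have $\Gamma(0)=1$. For $s>0$ we have $\Gamma'(s)>0$, since the posterior variance is constant only for Gaussian $X$.

Let $\tr_{l}$ denote $1/N$ times the trace of the $l$th diagonal block, and write $\langle a_{l}\rangle=L^{-1}\sum_{l}a_{l}$. Put $\bs{Q}=\sigma^{-2}\bs{H}^{\T}\bs{H}$ and $\bs{D}(\bs{\gamma})=\mathrm{diag}(\bs{\gamma})\otimes\bs{I}_{N}$ for $\bs{\gamma}\in(0,\infty)^{L}$. Define
\[
C_{l}(\bs{\gamma})=\tr_{l}\{\bs{Q}+\bs{D}(\bs{\gamma})\}^{-1},\qquad
S_{l}(\bs{\gamma})=\frac{1}{C_{l}(\bs{\gamma})}-\gamma_{l}\in[0,\|\bs{Q}\|].
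\]
The quantity $-N\partial C_{l}/\partial\gamma_{j}$ is the squared Frobenius norm of block $(l,j)$ of the inverse. For $j=l$ it is at least $NC_{l}^{2}$. Hence $S_{l}$ is non-decreasing in every variable. It is also locally Lipschitz, uniformly in $N$. The state evolution recursion is
\begin{equation}\label{SE}
\bs{s}^{0}=\bs{0},\qquad s_{l}^{t+1}=S_{l}(\Gamma(\bs{s}^{t})),
\end{equation}
with $\Gamma$ applied element-wise.

\begin{theorem}\label{thm_SE}
Under Assumption~\ref{as_x}, every design and every LM-MP algorithm with $T$ iterations satisfy
$\liminf_{N\to\infty}\{\mathrm{MSE}_{l}-m(s_{l}^{T})\}\geq0$ for all $l$. If $\bs{H}=\bs{B}\otimes\bs{I}_{N}$ for a fixed matrix $\bs{B}$, then OAMP attains $\mathrm{MSE}_{l}\to m(s_{l}^{T})$.
\end{theorem}

Recursion (\ref{SE}) and the algorithm attaining it are those of multiuser OAMP \cite{Cakmak}. The lower bound adapts the approach of \cite{Celentano,Dudeja}. We give a proof because we need it for all designs and non-separable maps.

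\begin{proof}
Write $\bs{v}\approx\bs{v}'$ if $\|\bs{v}-\bs{v}'\|/\sqrt{N}\to0$ in probability. Call a vector regular if it is a function of $\bs{x}$, $\bs{w}$, and finitely many independent standard Gaussian vectors in $\mathbb{R}^N$, with the Lipschitz and growth bounds above.

For a regular $\bs{v}$, the variance of $\|\bs{v}\|/\sqrt{N}$ tends to zero. Indeed, truncating the underlying coordinates at a high level changes this quantity little in $L^{2}$. After truncation it is uniformly continuous in the normalized Hamming distance, so concentration for product measures applies. By polarization, normalized inner products of regular vectors concentrate. Starting from any subsequence of $N$, we pass to further subsequences along which the $S_{l}$ converge locally uniformly and the finitely many limits $\bs{v}\cdot\bs{v}'=\lim N^{-1}\mathbb{E}[\bs{v}^{\T}\bs{v}']$ used below exist. Orthogonality and the norm $|\cdot|$ refer to this product.

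We reveal each $\bs{V}[l]$ one vector at a time. Given the revealed pairs, it is Haar between their orthogonal complements \cite{Rangan}. Therefore, if a regular $\bs{v}$ is orthogonal to all revealed vectors in the domain, then $\bs{V}[l]\bs{v}\approx|\bs{v}|\bs{g}$, where $\bs{g}$ is a new independent standard Gaussian vector. The same holds for $\bs{V}^{\T}[l]$. Nothing is revealed when $|\bs{v}|=0$, so the normalized revealed vectors stay asymptotically orthonormal.

In each section, whose index we omit, we maintain regular vectors and scalars with
\begin{equation}\label{lists}
\bs{V}\bs{x}\approx\bs{u},\qquad \bs{V}\bs{r}_{j}\approx\bs{b}_{j},\qquad
\bs{V}\bs{z}_{i}\approx\bs{p}_{i}-\alpha_{i}\bs{u},\qquad \bs{r}_{j}\cdot\bs{z}_{i}=0.
\end{equation}
These relations account for everything revealed. The arrays $(\bs{u},\bs{b}_{1},\bs{b}_{2},\ldots)$ and $(\bs{z}_{1},\bs{z}_{2},\ldots)$ have i.i.d.\ centered Gaussian rows. All these arrays, $\bs{x}$, and $\bs{w}$ are independent.

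The \emph{A-data} are $\bs{H}\bs{u}+\bs{w}$ and the $\bs{b}_{j}$ of all sections. The \emph{B-data} are the vectors $\alpha_{i}\bs{x}+\bs{z}_{i}$ of all sections. We also maintain that the $\bs{p}_{i}$ and, up to $\approx$, the inputs of $\bs{\phi}_{t}$ are Lipschitz functions of the A-data. The same holds for the $\bs{r}_{j}$, the inputs of $\bs{\psi}_{t}$, and the B-data. Initially only $\bs{V}\bs{x}\approx\bs{u}$ is revealed.

Let $\bs{o}$ be one section of one column of the output of $\bs{\phi}_{t}$, written as a function of the A-data. Decompose $\bs{o}=\alpha\bs{u}+\sum_{j}\beta_{j}\bs{b}_{j}+\bs{n}$ with $\bs{n}$ orthogonal to $\bs{u}$ and all $\bs{b}_{j}$. Projecting $\bs{n}$ on the vectors $\bs{p}_{i}-\alpha_{i}\bs{u}$ shows that $\bs{V}^{\T}\bs{n}\approx\bs{z}$, a combination of the $\bs{z}_{i}$ and a new Gaussian vector. Append $\alpha$, $\bs{z}$, and $\bs{p}=\bs{o}-\sum_{j}\beta_{j}\bs{b}_{j}$ to the lists. Then $\bs{V}^{\T}\bs{o}\approx\alpha\bs{x}+\bs{z}+\sum_{j}\beta_{j}\bs{r}_{j}$ is a function of the B-data.

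For an output $\bs{o}$ of $\bs{\psi}_{t}$, choose $\beta_{i}$ such that $\bs{r}=\bs{o}-\sum_{i}\beta_{i}(\alpha_{i}\bs{x}+\bs{z}_{i})$ is orthogonal to all $\bs{z}_{i}$. Projecting $\bs{r}$ on $\bs{x}$ and the $\bs{r}_{j}$ shows that $\bs{V}\bs{r}\approx\bs{b}$, a combination of $\bs{u}$, the $\bs{b}_{j}$, and a new Gaussian vector. Append $\bs{r}$ and $\bs{b}$. Then $\bs{V}\bs{o}\approx\bs{b}+\sum_{i}\beta_{i}\bs{p}_{i}$ is a function of the A-data. This completes the induction.

At any stage, let $\bar{s}_{l}$ be the largest value of $1/|\bs{z}|^{2}$ over linear combinations $\bs{x}+\bs{z}$ of the B-data in section $l$, or zero if there is none. Let $\bs{r}$ be the projection of $\bs{x}$ on the $\bs{r}_{j}$, and put $1/\bar{\gamma}_{l}=|\bs{x}-\bs{r}|^{2}$. By (\ref{lists}), the estimate
\[
\{\bar{\gamma}_{l}\bs{r}+\bar{s}_{l}(\bs{x}+\bs{z})\}/(\bar{\gamma}_{l}+\bar{s}_{l})
\]
has squared error $1/(\bar{\gamma}_{l}+\bar{s}_{l})$. It is a function of the B-data, which are equivalent to scalar channels of SNR $\bar{s}_{l}$. Its error is thus at least $m(\bar{s}_{l})$. Its image under $\bs{V}$ is, up to $\approx$, an estimate of $\bs{u}$ from the A-data, for which the Gaussian MMSE is $C_{l}(\bar{\bs{\gamma}})$. Consequently, in the limit,
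\begin{equation}\label{two}
\bar{\gamma}_{l}\leq\Gamma(\bar{s}_{l}),\qquad \bar{s}_{l}\leq S_{l}(\bar{\bs{\gamma}}).
\end{equation}
Module~A changes only $\bar{\bs{s}}$ and module~B changes only $\bar{\bs{\gamma}}$. Neither can be the first to become infinite, since the error would then vanish. By monotonicity, $\bar{\bs{s}}\leq\lim_N\bs{s}^{t}$ after iteration $t$. The output is a function of the B-data up to $\approx$, so Fatou's lemma gives the lower bound.

For achievability, start with $\bs{b}=\bs{0}$. In iteration $t$, put $\bs{\gamma}=\Gamma(\bs{s}^{t-1})$ and $\bs{s}=\bs{s}^{t}$, and compute
\begin{align*}
\hat{\bs{u}}&=\bs{b}+\sigma^{-2}\{\bs{Q}+\bs{D}(\bs{\gamma})\}^{-1}\bs{H}^{\T}(\bs{y}-\bs{H}\bs{b}),\\
\bs{h}[l]&=\bs{V}^{\T}[l]\{\hat{\bs{u}}[l]/C_{l}(\bs{\gamma})-\gamma_{l}\bs{b}[l]\},\\
\bs{r}[l]&=\{\eta_{s_{l}}(\bs{h}[l])/m(s_{l})-\bs{h}[l]\}/\Gamma(s_{l}),\qquad \bs{b}\leftarrow\bs{V}\bs{r}.
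\end{align*}
Suppose that the incoming $\bs{b}$ is the projection of $\bs{u}$ on the $\bs{b}_{j}$, with error $1/\gamma_l$. By the orthogonality principle, $(\hat{\bs{u}}-\bs{u})/C_{l}+\gamma_{l}(\bs{u}-\bs{b})$ is orthogonal to $\bs{u}$ and all $\bs{b}_{j}$ in section $l$, and has squared norm $s_{l}$. Hence $\bs{h}\approx s_{l}\bs{x}+\bs{z}$ with $|\bs{z}|^{2}=s_{l}$. Stein's lemma gives $\eta_{s_l}(\bs{h})\cdot\bs{z}_{i}=m(s_{l})\,\bs{z}\cdot\bs{z}_{i}$. Thus $\bs{r}$ is orthogonal to all $\bs{z}_{i}$ and $|\bs{r}-\bs{x}|^{2}=1/\Gamma(s_{l})$. By (\ref{two}), $\bs{r}$ is the new projection. The output $\eta_{s_{l}}(\bs{h}[l])$ has limiting error $m(s_{l}^{T})$. The expectation converges as well, since $\|\hat{\bs{x}}\|=O(\sqrt{N}+\|\bs{x}\|+\|\bs{w}\|)$ gives uniform integrability.
\end{proof}

\section{Iteration Complexity}
For a compactly supported probability measure $\mu$ on $[0,\infty)$, define
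\[
\Lambda_{\mu}(\gamma)=\int\log\Bigl(1+\frac{\lambda}{\gamma}\Bigr)d\mu(\lambda),\qquad
J=2I+\log(1-\varphi),\qquad U_{\mu}=J+\Lambda_{\mu}\circ\Gamma.
\]
Differentiation gives $J'=\Gamma'(1/\Gamma-m)=\Gamma'\varphi/\Gamma$, so $J\geq0$. The stationary points of $U_{\mu}$ are the fixed points of (\ref{SE}) for an uncoupled system in which $\bs{Q}$ has spectrum $\mu$. At these points, $U_{\mu}/2$ equals the replica-symmetric potential \cite{Tulino,TakeuchiOAMP}.

The benchmark is the uncoupled system with orthogonal rows, compression rate $\delta\in(0,1)$, and unit power per column. The non-zero eigenvalues of $\bs{Q}$ then equal $q=1/(\delta\sigma^{2})$, and the potential satisfies
\begin{equation}\label{U}
U=J+\delta\log\Bigl(1+\frac{q}{\Gamma}\Bigr),\qquad
U'=\frac{\Gamma'}{\Gamma}\Bigl(\varphi-\frac{\delta q}{q+\Gamma}\Bigr).
\end{equation}

\begin{assumption}\label{as_U}
The pair $(\delta,\sigma^{2})$ is a non-degenerate potential threshold: $U$ attains its global minimum $U_{*}$ at two points $0<s_{-}<s_{+}$, with $U''(s_{\pm})>0$, $U'<0$ on $(0,s_{-})$, and $U>U_{*}$ on $(s_{-},s_{+})$.
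\end{assumption}

Put $\gamma_{\pm}=\Gamma(s_{\pm})$. Uncoupled OAMP stops at $s_{-}$. The replica formula identifies $m(s_{+})$ with the Bayes-optimal MSE just above the threshold. That formula motivates our target but is not used in the proofs.

\begin{assumption}\label{as_G}
The function $G(s)=\varphi(s)\{q+\sqrt{\gamma_{+}\Gamma(s)}\}^{2}$ satisfies $G(s)>G(s_{+})$ for all $s>s_{+}$.
\end{assumption}

We will see that $G(s)$ is a price, in measurements and power, for holding a section at SNR $s$. Assumption~\ref{as_G} says that exceeding the target costs more than meeting it. Near $s_{+}$ it follows from Assumption~\ref{as_U}. Section~\ref{sec_ex} verifies all the assumptions for two families of signals.

Let $T_{*}(\eps)$ be the least $T$ for which some design and some LM-MP algorithm with $T$ iterations satisfy
\begin{equation}\label{goal}
\frac{M}{LN}\leq\delta+\eps,\qquad \frac{\Tr(\bs{H}^{\T}\bs{H})}{LN}\leq1,\qquad
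\limsup_{N\to\infty}\max_{l}\mathrm{MSE}_{l}\leq m(s_{+})+\eps.
\end{equation}
All seeds and terminations are charged in (\ref{goal}). The number of sections, the norm of $\bs{H}$, and the Lipschitz constants may depend on $\eps$ arbitrarily.

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{as_x}--\ref{as_G}, there are constants $c,C>0$ such that, for all sufficiently small $\eps>0$,
\[
c\,\eps^{-3/2}\leq T_{*}(\eps)\leq C\eps^{-3/2}.
\]
The upper bound does not need Assumption~\ref{as_G}. It is attained by OAMP with limiting MSE at most $m(s_{+})$ in every section.
\end{theorem}

The proof also shows that no design of unit power and a fixed rate below $\delta$ lets LM-MP reach $m(s_{+})$ in every section. Thus, $\delta$ is the fundamental limit for this target within the class. The theorem concerns iterations in the large system limit. It does not identify the constant, and the construction uses a very large $L$, which we do not bound.

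To describe homogeneous designs, define the local spectrum $\mu_{l}$ of $\bs{Q}$ by $\int f\,d\mu_{l}=\tr_{l}f(\bs{Q})$. Its distance from a reference spectrum $\mu$ is $d_{l}=\sup_{\gamma\geq1}|\Lambda_{\mu_{l}}(\gamma)-\Lambda_{\mu}(\gamma)|$.

\begin{theorem}\label{thm_hom}
Under Assumption~\ref{as_x}, let $s_{-}>0$ be an isolated global minimizer of $U_{\mu}$ for any $\mu$, and fix $m_{0}<m(s_{-})$. There is $c>0$ such that the following holds for small $\eps$. If a design has $\langle d_{l}\rangle\leq\eps$ for all large $N$, then every LM-MP algorithm with $\limsup_{N}\langle\mathrm{MSE}_{l}\rangle\leq m_{0}$ uses at least $c\,\eps^{-2}$ iterations.
\end{theorem}

For example, consider a terminated, translation-invariant chain with coupling width $W$ and bounded $\|\bs{Q}\|$. At distance $n$ from the ends, $\mu_{l}$ has the moments of the bulk spectrum $\mu$ up to an order proportional to $n/W$. Polynomials approximate $\log(1+\lambda/\gamma)$ on $[0,\|\bs{Q}\|]$ exponentially fast, uniformly in $\gamma\geq1$. Hence $\langle d_{l}\rangle=O(W/L)$. Changing $\sigma^{2}$ by $O(\eps)$ adds $O(\eps)$. Such a chain, with $W/L=O(\eps)$ and noise level within $O(\eps)$ of the potential threshold of $\mu$, therefore needs $\Omega(\eps^{-2})$ iterations.

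\section{Converse}
In the proofs, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\eps$, $N$, or the design.

\subsection{Coupled potential}
We give the algorithm a head start by defining
\[
\tilde{s}_{l}^{0}=s_{-},\qquad \tilde{s}_{l}^{t+1}=\max\{s_{-},S_{l}(\Gamma(\tilde{\bs{s}}^{t}))\}.
\]
This sequence is non-decreasing in $t$ and dominates (\ref{SE}). The coupled potential is
\[
\mathcal{U}(\bs{s})=\langle J(s_{l})\rangle+\frac{1}{LN}\log\det\{\bs{I}+\bs{Q}\bs{D}(\Gamma(\bs{s}))^{-1}\}.
\]
The next lemma is an analogue, in time, of the Cauchy--Schwarz bound on the energy of an interface \cite{Modica}.

\begin{lemma}\label{lem_speed}
The sequence $\mathcal{U}(\tilde{\bs{s}}^{t})$ is non-increasing. Fix $s_{-}<s_{1}<s_{2}$. Suppose that at least a fraction $\alpha$ of the sections have $\tilde{s}_{l}^{T}\geq s_{2}$, and that for each $t\leq T$ at most a fraction $\beta$ have $\tilde{s}_{l}^{t}\in(s_{1},s_{2})$. Then
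\[
(1+\beta T)\{\mathcal{U}(\tilde{\bs{s}}^{0})-\mathcal{U}(\tilde{\bs{s}}^{T})\}\geq c\alpha^{2}.
\]
\end{lemma}
\begin{proof}
We have $L\,\partial\mathcal{U}/\partial s_{l}=\Gamma'(s_{l})\{C_{l}(\Gamma(\bs{s}))-m(s_{l})\}$. On the segment from $\tilde{\bs{s}}^{t}$ to $\tilde{\bs{s}}^{t+1}$, each coordinate that moves satisfies $S_{l}\geq\tilde{s}_{l}^{t+1}$ by monotonicity. Therefore
\[
\mathcal{U}(\tilde{\bs{s}}^{t})-\mathcal{U}(\tilde{\bs{s}}^{t+1})
\geq\left\langle\int_{\tilde{s}_{l}^{t}}^{\tilde{s}_{l}^{t+1}}
\left(\frac{\Gamma'(s)}{\Gamma(s)+s}-\frac{\Gamma'(s)}{\Gamma(s)+\tilde{s}_{l}^{t+1}}\right)ds\right\rangle
\geq c\langle(\Delta_{l}^{t})^{2}\rangle,
\]
where $\Delta_{l}^{t}$ is the length of $[\tilde{s}_{l}^{t},\tilde{s}_{l}^{t+1}]\cap[s_{1},s_{2}]$. In each section, every step with $\Delta_{l}^{t}>0$ except the first starts in $(s_{1},s_{2})$. The average number of such steps is thus at most $1+\beta T$. Since $\sum_{t<T}\langle\Delta_{l}^{t}\rangle\geq\alpha(s_{2}-s_{1})$, the Cauchy--Schwarz inequality proves the claim.
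\end{proof}

The following inequality removes all dependence on the coupling graph.

\begin{lemma}\label{lem_GT}
For a positive semidefinite $\bs{R}$ and $\bs{r}\in(0,\infty)^{L}$,
\[
(LN)^{-1}\log\det\{\bs{I}+\bs{R}\bs{D}(\bs{r})\}\geq\langle\tr_{l}\log(\bs{I}+r_{l}\bs{R})\rangle.
\]
\end{lemma}
\begin{proof}
The Golden--Thompson inequality states that $\Tr e^{\bs{X}+\bs{Y}}\leq\Tr(e^{\bs{X}}e^{\bs{Y}})$ for symmetric matrices \cite{Bhatia}. It gives
\[
\Tr e^{-t\{\bs{R}+\bs{D}(\bs{r})^{-1}\}}\leq N\sum_{l}\tr_{l}e^{-t(\bs{R}+\bs{I}/r_{l})}.
\]
Use $\log\lambda=\int_{0}^{\infty}(e^{-t}-e^{-t\lambda})\,dt/t$ and add $\log\det\bs{D}(\bs{r})$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hom}]
Choose $s_{-}<s_{1}<s_{2}$ such that $m(s_{2})>m_{0}$ and $U_{\mu}>U_{\mu}(s_{-})$ on $[s_{1},s_{2}]$. By Theorem~\ref{thm_SE}, at least a fraction $1-m_{0}/m(s_{2})-o(1)$ of the sections reach $s_{2}$. Lemmas~\ref{lem_speed} and \ref{lem_GT} give
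\[
\langle U_{\mu}(\tilde{s}_{l}^{t})\rangle-\eps\leq\mathcal{U}(\tilde{\bs{s}}^{t})\leq\mathcal{U}(\tilde{\bs{s}}^{0})
=\langle U_{\mu_{l}}(s_{-})\rangle\leq U_{\mu}(s_{-})+\eps.
\]
Hence the total decrease is at most $2\eps$, and we may take $\beta=C\eps$. Lemma~\ref{lem_speed} yields $(1+C\eps T)\eps\geq c$.
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm_main}}
Suppose that (\ref{goal}) holds. By Theorem~\ref{thm_SE}, we can fix $N$ such that $\hat{s}_{l}:=\tilde{s}_{l}^{T}\geq s_{+}-C\eps>s_{-}$ for all $l$. Put $\hat{\bs{\gamma}}=\Gamma(\hat{\bs{s}})$. Monotonicity gives $S_{l}(\hat{\bs{\gamma}})\geq\hat{s}_{l}$. Let $\nu_{l}$ be the local spectra of $\hat{\bs{Q}}=\bs{D}(\hat{\bs{\gamma}})^{-1/2}\bs{Q}\bs{D}(\hat{\bs{\gamma}})^{-1/2}$. Then
\begin{equation}\label{load}
\int\frac{\lambda}{1+\lambda}\,d\nu_{l}=1-\hat{\gamma}_{l}C_{l}(\hat{\bs{\gamma}})\geq\varphi(\hat{s}_{l}).
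\end{equation}

\emph{Step 1: structure of a near-optimal design.}
With $k_{l}=\sqrt{\gamma_{+}\hat{\gamma}_{l}}$, we have the identity
\[
k_{l}^{2}\lambda+q^{2}=(q+k_{l})^{2}\frac{\lambda}{1+\lambda}+\frac{(k_{l}\lambda-q)^{2}}{1+\lambda}.
\]
Integrate it against $\nu_{l}$ over $\lambda>0$, let $e_{l}$ be the integral of the last term, and average over $l$. The left-hand side becomes $(\gamma_{+}\Tr\bs{Q}+q^{2}\operatorname{rank}\bs{Q})/(LN)$. Since $\varphi(s_{+})=\delta q/(q+\gamma_{+})$, equations (\ref{goal}) and (\ref{load}) imply
\begin{equation}\label{cost}
\langle G(\hat{s}_{l})+e_{l}\rangle\leq\gamma_{+}\delta q+q^{2}(\delta+\eps)=G(s_{+})+q^{2}\eps.
\end{equation}

By (\ref{U}) and $U''(s_{+})>0$, we have $G'(s_{+})=(q+\gamma_{+})\{\varphi\cdot(q+\Gamma)\}'(s_{+})>0$. We also have $\liminf_{s\to\infty}G(s)>G(s_{+})$. Indeed, if $\Gamma$ is unbounded then $G\geq\gamma_{+}s\Gamma/(s+\Gamma)\to\infty$, and otherwise $\varphi\to1$. Assumption~\ref{as_G} now gives $G(s)-G(s_{+})\geq c\min\{s-s_{+},1\}$ for $s\geq s_{+}$. Thus
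\begin{equation}\label{rigid}
\langle\min\{|\hat{s}_{l}-s_{+}|,1\}\rangle\leq C\eps,\qquad\langle e_{l}\rangle\leq C\eps.
\end{equation}
If the rate were at most a fixed $\delta_{0}<\delta$, the right-hand side of (\ref{cost}) would be $G(s_{+})-q^{2}(\delta-\delta_{0})$. This is impossible for small $\eps$, which proves the remark after Theorem~\ref{thm_main}.

\emph{Step 2: total decrease of the potential.}
At most a fraction $\delta'=\delta+\eps$ of the eigenvalues of $\bs{Q}$ or $\hat{\bs{Q}}$ are non-zero. Jensen's inequality gives
\begin{equation}\label{start}
\mathcal{U}(\tilde{\bs{s}}^{0})\leq J(s_{-})+\delta'\log\Bigl(1+\frac{\delta q}{\delta'\gamma_{-}}\Bigr)\leq U_{*}+C\eps.
\end{equation}
On the other hand, $\log(1+\lambda)$ is an increasing convex function of $\lambda/(1+\lambda)$. By Jensen's inequality, (\ref{load}), and (\ref{rigid}),
\[
\mathcal{U}(\hat{\bs{s}})\geq\langle J(\hat{s}_{l})\rangle-\delta'\log\Bigl(1-\frac{\langle\varphi(\hat{s}_{l})\rangle}{\delta'}\Bigr)\geq U_{*}-C\eps.
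\]
The total decrease is therefore at most $C\eps$.

\emph{Step 3: number of sections on the barrier.}
Fix $t\leq T$ and put $r_{l}=\hat{\gamma}_{l}/\Gamma(\tilde{s}_{l}^{t})$. Lemma~\ref{lem_GT}, applied to $\hat{\bs{Q}}$, yields
\begin{equation}\label{local}
\mathcal{U}(\tilde{\bs{s}}^{t})\geq\Bigl\langle J(\tilde{s}_{l}^{t})+\int\log(1+r_{l}\lambda)\,d\nu_{l}\Bigr\rangle.
\end{equation}
Each term is non-negative. By (\ref{rigid}), all but a fraction $C\eps$ of the sections have $\hat{s}_{l}\leq s_{+}+1$. For these sections, $r_{l}$ and $q/k_{l}$ lie in a fixed compact subset of $(0,\infty)$. The function $h(\lambda)=(1+1/\lambda)\log(1+r_{l}\lambda)$ then satisfies
\[
h(\lambda)\geq h(q/k_{l})-C\frac{|k_{l}\lambda-q|}{\sqrt{1+\lambda}}\qquad(\lambda>0).
\]
This follows from smoothness near $q/k_{l}$ and from $h\geq0$ elsewhere. Integrating against $\lambda(1+\lambda)^{-1}d\nu_{l}$ and using (\ref{load}), we obtain
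\[
\int\log(1+r_{l}\lambda)\,d\nu_{l}\geq
\varphi(\hat{s}_{l})\Bigl(1+\frac{k_{l}}{q}\Bigr)\log\Bigl(1+\frac{q\hat{\gamma}_{l}}{k_{l}\Gamma(\tilde{s}_{l}^{t})}\Bigr)-C\sqrt{e_{l}}.
\]
The first term on the right is Lipschitz in $\hat{s}_{l}$, and equals $\delta\log(1+q/\Gamma(\tilde{s}_{l}^{t}))$ at $\hat{s}_{l}=s_{+}$. The $l$th term of (\ref{local}) is thus at least $U(\tilde{s}_{l}^{t})-C|\hat{s}_{l}-s_{+}|-C\sqrt{e_{l}}$.

Fix $[s_{1},s_{2}]\subset(s_{-},s_{+})$, and let $\beta_{t}$ be the fraction of sections in this interval at time $t$. Equations (\ref{rigid})--(\ref{local}) give
\[
U_{*}+c\beta_{t}-C\sqrt{\eps}\leq\mathcal{U}(\tilde{\bs{s}}^{t})\leq U_{*}+C\eps.
\]
We may therefore use Lemma~\ref{lem_speed} with $\alpha=1$ and $\beta=C\sqrt{\eps}$. Together with Step~2, it gives $(1+C\sqrt{\eps}\,T)\eps\geq c$. This proves the lower bound.\qed

\section{Orthogonal AMP with Variable Coupling Width}
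We construct $\bs{H}=\bs{B}\otimes\bs{I}_{N}$ from a network of orthogonal gates. The matrix $\bs{B}$ does not depend on $N$, so the linear filter in OAMP inverts only an $L\times L$ matrix.

\subsection{Coupling network}
Let $\bs{O}_{k}$ be a $k\times k$ orthogonal matrix with last column $k^{-1/2}\bs{1}$. The network acts on wires that carry real numbers, and has two kinds of gates.
\begin{itemize}
\item An \emph{input gate} of size $k$ appends a new input to $k-1$ wires and applies $\bs{O}_{k}$, producing $k$ wires. Each input is a column of $\bs{B}$, that is, a section.
\item An \emph{output gate} of size $k$ and gain $\lambda$ applies $\bs{O}_{k}^{\T}$ to $k$ wires and passes on the first $k-1$ results. The last result, multiplied by $\sigma\sqrt{\lambda}$, defines a row of $\bs{B}$. If $\lambda=0$, it is discarded and no row is created.
\end{itemize}
A layer partitions all current wires into groups and applies the same gate to each group.

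Let $W(\tau)>0$, $\delta_{\tau}\in(0,1)$, and $q_{\tau}>0$ be smooth functions on an interval $\mathcal{T}=[\tau_{\mathrm{L}},\tau_{\mathrm{R}}]$, with $\kappa=W'/W<1$. For a large integer $k$, put $\tau_{i}=\tau_{\mathrm{L}}+i/k$ and $n=\lfloor k|\mathcal{T}|\rfloor-1$. The network consists of cells $i=1,\ldots,n$. Cell $i$ has three layers, with parameters evaluated at $\tau_{i}$:
\begin{enumerate}
\item input gates of size $k$;
\item output gates of size $k_{i}'=\lceil k/\{(1-\kappa)\delta_{\tau}\}\rceil$ and gain $q_{\tau}$;
\item output gates of size $k_{i}''=\lceil k/\{(1-\kappa)(1-\delta_{\tau})\}\rceil$ and gain $0$.
\end{enumerate}
The wires entering the first cell carry zero, and their number is chosen so that all partitions exist. The wires leaving the last cell define rows with gain $\lambda_{0}=\gamma_{+}+s_{+}+1$.

View the gates as vertices and the internal wires as edges. Every finite multigraph has finite covers of arbitrarily large girth, and a cover of the network is a network with the same gate sizes. The girth can therefore be made as large as we wish.

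A cell multiplies the number of wires by $1+\kappa/k+O(k^{-2})$. This number is thus asymptotically proportional to $W(\tau)$, which plays the role of the coupling width. Before scaling, the rows of $\bs{B}$ belong to a submatrix of an orthogonal matrix and have norm at most one. As $k\to\infty$,
\begin{equation}\label{budget}
\frac{M}{LN}\to\frac{\int_{\mathcal{T}}(1-\kappa)\delta_{\tau}W+W(\tau_{\mathrm{R}})}{\int_{\mathcal{T}}W},\qquad
\frac{\Tr\bs{Q}}{LN}\leq\frac{\int_{\mathcal{T}}(1-\kappa)\delta_{\tau}q_{\tau}W+\lambda_{0}W(\tau_{\mathrm{R}})}{\int_{\mathcal{T}}W}+o(1).
\end{equation}
Define
\[
f(a,b,\gamma)=\frac{(a+b)(\gamma-a)}{\gamma+b},\quad
g(a,b,\chi)=a+b-\frac{(a+b)^{2}}{a}\Bigl(1-\frac{1}{\chi}\Bigr),\quad
\chi_{\tau}(a)=\frac{1}{\delta_{\tau}}+\frac{a}{\delta_{\tau}q_{\tau}}.
\]

\begin{lemma}\label{lem_net}
Let $a,b,\gamma$ be positive $C^{1}$ functions on $\mathcal{T}$ with $a,b\leq\lambda_{0}$ and
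\begin{equation}\label{sub}
a'<f(a,b,\gamma),\qquad -b'<(1-\kappa)g(a,b,\chi_{\tau}(a)).
\end{equation}
Put $\gamma_{l}=\gamma(\tau_{i})$ for each section $l$ of cell $i$. If $k$ and then the girth are sufficiently large, then $S_{l}(\bs{\gamma})\geq b(\tau_{i})$ for all such $l$ and $i$.
\end{lemma}
\begin{proof}
The variational formula for a diagonal element of an inverse gives
\[
S_{l}(\bs{\gamma})=\min\Bigl\{\sigma^{-2}\|\bs{B}\bs{u}\|^{2}+\sum_{j\neq l}\gamma_{j}u_{j}^{2}:\ \bs{u}\in\mathbb{R}^{L},\ u_{l}=1\Bigr\}.
\]
Regard the wire values as variables constrained by the gates. Replace the constraint $v=0$ on each entering wire by the cost $\lambda_{0}v^{2}$. Next, delete all constraints and costs beyond distance $d$ from the gate of input $l$. Neither operation increases the minimum. For large girth the remaining graph is a tree, so dynamic programming computes the minimum. Each message is the coefficient of a quadratic cost, and depends only on the layer, the direction, and the remaining depth.

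Consider an input gate with coefficient $a$ on its incoming wires, $\gamma$ on its input, and $b$ on its outgoing wires. Since the gate is an isometry, it sends $b$ to each incoming wire and to the input. To each outgoing wire it sends
\[
\mathsf{M}_{k}(a,\gamma;b)=\Bigl(\frac{1-1/k}{a+b}+\frac{1/k}{\gamma+b}\Bigr)^{-1}-b
=a+\frac{f(a,b,\gamma)}{k}+O(k^{-2}).
\]
Output gates are mirror images of input gates. As a minimum of quadratic costs, $\mathsf{M}_{k}$ is non-decreasing in its three arguments and homogeneous of degree one. It lies between $a$ and $\gamma$, and is positive when $a,b>0$.

As $d\to\infty$, the messages increase to finite limits. These are positive, by induction from the left end for forward messages and then from the right end for backward messages. The limits $a_{i},b_{i}$ on the wires leaving the input layer of cell $i$ satisfy
\[
a_{i}=\mathsf{M}_{k}(a_{i-1},\gamma(\tau_{i});b_{i}),\qquad
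b_{i}=\mathsf{M}_{k_{i}'}\bigl(\mathsf{M}_{k_{i}''}(b_{i+1},0;a_{i}),q_{\tau_{i}};a_{i}\bigr),
\]
with $a_{0}=b_{n+1}=\lambda_{0}$. Write this system as $\bs{v}=\mathcal{F}(\bs{v})$. The map $\mathcal{F}$ is monotone, and $\mathcal{F}(\alpha\bs{v})\geq\alpha\mathcal{F}(\bs{v})$ for $0<\alpha\leq1$.

Let $\underline{\bs{v}}$ collect the values $(a(\tau_{i}),b(\tau_{i}))$. Since
\[
\delta_{\tau}f(b,a,q_{\tau})+(1-\delta_{\tau})f(b,a,0)=g(a,b,\chi_{\tau}(a)),
\]
condition (\ref{sub}) implies $\underline{\bs{v}}<\mathcal{F}(\underline{\bs{v}})$ in every coordinate for large $k$. If $\alpha=\min_{j}v_{j}/\underline{v}_{j}<1$, then $\bs{v}\geq\alpha\mathcal{F}(\underline{\bs{v}})>\alpha\underline{\bs{v}}$, a contradiction. Hence $\bs{v}\geq\mathcal{F}(\underline{\bs{v}})>\underline{\bs{v}}$. In particular $b_{i}>b(\tau_{i})$, so a finite depth $d$ suffices.
\end{proof}

\subsection{Standing wave and its correction}
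Put $\chi(a)=1/\delta+a/(\delta q)$ and $R(a)=a/(\chi(a)-1)$. The function $R$ increases from $0$ to $\delta q$, and $g(a,b,\chi(a))=f(b,a,R(a))$. For $z=(a,b)$ and a constant $\theta$, define $\Sigma=\mathrm{diag}(1,-1)$ and
\[
F(z,\kappa)=\Bigl(f(a,b,\Gamma(b)),\ (1-\kappa)\,g\bigl(a,b,\chi(a)+\theta\kappa(a-\gamma_{+})\bigr)\Bigr).
\]
The term in $\theta$ trades power for measurements without moving the good fixed point. The next lemma chooses $\theta$ so that this trade cancels the effect of a varying width to first order. Let $z_{\pm}=(\gamma_{\pm},s_{\pm})$.

\begin{lemma}\label{lem_wave}
There are $\theta\in\mathbb{R}$ and smooth functions $z_{0},z_{1}:\mathbb{R}\to\mathbb{R}^{2}$, bounded together with their derivatives, such that
\begin{equation}\label{wave}
\Sigma z_{0}'=F(z_{0},0),\qquad
\Sigma z_{1}'=\partial_{z}F(z_{0},0)z_{1}+\partial_{\kappa}F(z_{0},0).
\end{equation}
Both components of $z_{0}$ decrease. Both functions converge exponentially at $\pm\infty$, with $z_{0}(-\infty)=z_{+}$, $z_{0}(\infty)=z_{-}$, and $z_{1}(-\infty)=0$.
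\end{lemma}
\begin{proof}
Let $\Psi(a,b)=2I(b)+\delta\log(1+q/a)-\log(1+b/a)$. Then $\Psi(\Gamma(s),s)=U(s)$, and
\[
\Psi_{a}=\frac{1}{a+R(a)}-\frac{1}{a+b},\qquad \Psi_{b}=\frac{1}{\Gamma(b)+b}-\frac{1}{a+b}.
\]
The first equation in (\ref{wave}) reads $(a',b')=(a+b)^{2}(-\Psi_{b},\Psi_{a})$, so it conserves $\Psi$.

Fix $a\in(\gamma_{-},\gamma_{+})$. Since $R>s_{-}$ on $(\gamma_{-},a]$, we have $\Psi(a,s_{-})<U_{*}$. On $[s_{-},\Gamma^{-1}(a)]$, the function $\Psi(a,\cdot)$ increases strictly to $U(\Gamma^{-1}(a))>U_{*}$. It therefore equals $U_{*}$ at a unique point $b(a)$ of this interval. The resulting smooth curve joins $z_{-}$ to $z_{+}$, and $\Psi_{b}>0$ on it.

The function $\Psi(a,R(a))$ equals $U_{*}$ at $\gamma_{\pm}$. At any stationary point in between, $a=\Gamma(R(a))$ and its value is $U(R(a))>U_{*}$. It thus exceeds $U_{*}$ throughout $(\gamma_{-},\gamma_{+})$. This forces $b(a)<R(a)$, so $\Psi_{a}<0$ on the curve. Hence the curve is a decreasing orbit $z_{0}=(a_{0},b_{0})$ from $z_{+}$ to $z_{-}$. The linearization at each endpoint has eigenvalues $\pm(1-\Gamma'R')^{1/2}$. They are real and non-zero because $U''(s_{\pm})>0$, and so the convergence is exponential.

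For $z_{1}$ we use the Fredholm alternative \cite[Lemma 4.2]{Palmer}. Suppose that a continuous matrix $A(\tau)$ has limits at $\pm\infty$ with no eigenvalue on the imaginary axis, and that $h$ is bounded and continuous. Then $z'=Az+h$ has a bounded solution if and only if $\int\psi^{\T}h=0$ for every bounded solution of $\psi'=-A^{\T}\psi$. In our case the endpoints are saddles, so these solutions form a space of dimension at most one. It is spanned by $\nabla\Psi(z_{0})$, because $\Psi$ is conserved. The condition becomes
\[
\int_{\mathbb{R}}\Psi_{b}(z_{0})\bigl\{b_{0}'+\theta(a_{0}-\gamma_{+})\,\partial_{\chi}g(a_{0},b_{0},\chi(a_{0}))\bigr\}\,d\tau=0.
\]
The coefficient of $\theta$ is finite and positive, since $a_{0}<\gamma_{+}$ and $\partial_{\chi}g<0$. This determines $\theta$.

The coefficients and the forcing term in the equation for $z_{1}$ converge exponentially. By variation of constants for the two limiting systems, so does any bounded solution. The forcing term vanishes at $z_{+}$, so $z_{1}(-\infty)=0$.
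\end{proof}

\subsection{Upper bound in Theorem~\ref{thm_main}}
For small $\omega>0$, take
\[
\mathcal{T}=[\omega^{-1/2},\ \pi/\omega-\omega^{-1/2}],\qquad W(\tau)=\sin^{2}(\omega\tau),\qquad \zeta=\omega^{2}/W.
\]
Then $\kappa=2\omega\cot(\omega\tau)$, and
\begin{equation}\label{small}
\omega^{2}\leq\zeta\leq2\omega,\qquad\kappa^{2}\leq4\zeta,\qquad\kappa'=-2\zeta,\qquad\zeta'=-\kappa\zeta.
\end{equation}
We will choose positive constants $K_{1},K_{2},K_{3}$ independently of $\omega$. Define the local rate and gain by
\[
\frac{1}{\delta_{\tau}q_{\tau}}=\frac{1}{\delta q}+\theta\kappa+K_{1}\zeta,\qquad
\frac{1}{\delta_{\tau}}=\frac{1}{\delta}-\theta\gamma_{+}\kappa-K_{3}\zeta.
\]
Thus $\chi_{\tau}(a)=\chi(a)+\theta\kappa(a-\gamma_{+})-(K_{3}-K_{1}a)\zeta$. In Steps 1 and 2, the constants $c,C$ do not depend on the $K_{j}$, and $o(\cdot)$ refers to $\omega\to0$ with the $K_{j}$ fixed.

\emph{Step 1: rate and power.}
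We have
\[
\int_{\mathcal{T}}\kappa W=0,\qquad\int_{\mathcal{T}}\zeta W\sim\pi\omega,\qquad\int_{\mathcal{T}}W\sim\frac{\pi}{2\omega},\qquad W(\tau_{\mathrm{R}})\leq\omega.
\]
All terms linear in $\kappa$ therefore drop out of (\ref{budget}). The numerator of the power bound is at most
\[
\delta q\int_{\mathcal{T}}W+\{C-\pi(\delta q)^{2}K_{1}+o(1)\}\omega.
\]
Fix $K_{1}$ so large that the last term is negative. Since $\delta q=\sigma^{-2}$, the power constraint in (\ref{goal}) holds for large $k$. For any fixed $K_{3}$, the rate is $\delta+O(\omega^{2})$.

\emph{Step 2: a family of profiles.}
For a profile $z=(a,b)$ on $\mathcal{T}$, define its two margins by
\[
\mathcal{R}_{1}=f(a,b,\Gamma(b))-a',\qquad \mathcal{R}_{2}=(1-\kappa)g(a,b,\chi_{\tau}(a))+b'.
\]
For a wave position $\xi\in[-\infty,\infty)$, let
\[
z^{\xi}(\tau)=z_{0}(\tau-\xi)+\kappa(\tau)z_{1}(\tau-\xi)+(0,K_{2}\zeta(\tau)).
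\]
Expand the margins around $z_{0}(\tau-\xi)$. The terms of order zero and one in $\kappa$ vanish by (\ref{wave}). The terms in $\kappa^{2}$ and $\kappa'$ are bounded by $C\zeta$, by (\ref{small}). Along $z_{0}$ we have $\partial_{\chi}g\leq-c$ and
\[
\frac{d}{db}f(a,b,\Gamma(b))=\frac{(\Gamma-a)^{2}+(a+b)^{2}\Gamma'}{(\Gamma+b)^{2}}\geq c.
\]
For $K_{3}\geq\gamma_{+}K_{1}$ it follows, uniformly in $\tau$ and $\xi$, that
\[
\mathcal{R}_{1}\geq\{cK_{2}-C-o(1)\}\zeta,\qquad
\mathcal{R}_{2}\geq\{c(K_{3}-\gamma_{+}K_{1})-CK_{2}-C-o(1)\}\zeta.
\]
Choose $K_{2}$ and then $K_{3}$ so that both margins are at least $\zeta\geq\omega^{2}$ for small $\omega$.

We also need profiles leading from the initial condition to $z^{-\infty}$. Put
\[
Y(s)=\bigl(\{\Gamma(s)+R^{-1}(s)\}/2,\ s\bigr),\qquad s_{0}\leq s\leq s_{-},
\]
where $s_{0}>0$ is so small that the first component of $Y(s_{0})$ is less than one. Note that $Y(s_{-})=z_{-}$. Assumption~\ref{as_U} gives $\Gamma(s)-R^{-1}(s)\geq c(s_{-}-s)$. Hence both components of $F(Y(s),0)$ are at least $c(s_{-}-s)$. The margins of the profile $z^{-\infty}+Y(s)-z_{-}$ exceed those of $z^{-\infty}$ by
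\[
F(Y(s),0)+O(\sqrt{\omega})(s_{-}-s)\geq0.
\]
They too are at least $\omega^{2}$. All the profiles take values in a fixed compact subset of $(0,\lambda_{0})^{2}$.

\emph{Step 3: counting iterations.}
Say that $\bs{s}^{t}$ dominates a profile $(a,b)$ if $s_{l}^{t}\geq b(\tau_{i})$ for every section $l$ of every cell $i$. The profile $z^{-\infty}+Y(s_{0})-z_{-}$ satisfies (\ref{sub}) with $\gamma\equiv1=\Gamma(0)$, because $a\leq1-c$ and $a'=O(\omega)$. By Lemma~\ref{lem_net}, $\bs{s}^{1}$ dominates it.

Suppose that $\bs{s}^{t}$ dominates one of our profiles $(a,b)$, and that another one, $(\tilde{a},\tilde{b})$, has $\|\tilde{b}-b\|_{\infty}\leq c\omega^{2}$ for a small constant $c$. The margins show that $(\tilde{a},\tilde{b})$ satisfies (\ref{sub}) with $\gamma=\Gamma(b)$. By Lemma~\ref{lem_net} and monotonicity, $\bs{s}^{t+1}$ dominates $(\tilde{a},\tilde{b})$.

The profiles are uniformly Lipschitz in $s$ and in $\xi$. Moving $s$ from $s_{0}$ to $s_{-}$ takes $O(\omega^{-2})$ iterations. Moving from $\xi=-\infty$ to $\xi=-1/\omega$ takes one, since these profiles differ by $O(e^{-c/\omega})$. Moving on to $\xi=(\pi+1)/\omega$ takes $O(\omega^{-3})$ iterations. Because $z_{1}(-\infty)=0$, the last profile has
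\[
b=s_{+}+K_{2}\zeta+O(e^{-c/\omega})>s_{+}.
\]
For fixed $\omega$, Lemma~\ref{lem_net} is used finitely many times, so a single network serves all the steps. Take $\omega=c\sqrt{\eps}$ with $c$ small. Then the rate is at most $\delta+\eps$, and $\min_{l}s_{l}^{T}>s_{+}$ for some $T=O(\eps^{-3/2})$. Theorem~\ref{thm_SE} completes the proof.\qed

\section{Examples}\label{sec_ex}
\begin{proposition}
In each of the following cases there is $\sigma^{2}>0$ for which Assumptions~\ref{as_x}--\ref{as_G} hold.
\begin{itemize}
\item $X$ is any variable on a finite alphabet with zero mean and unit variance, and $\delta$ is sufficiently small.
\item $X$ is drawn from $\mathcal{N}(0,1/\rho)$ with probability $\rho$ and is zero otherwise, $\rho$ is sufficiently small, and $\delta=2\rho$.
\end{itemize}
\end{proposition}
\begin{proof}
In both cases the posterior variance is bounded for each $s>0$, which gives Assumption~\ref{as_x}. By (\ref{U}), $U'$ has the sign of
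\[
E(s)=(q-s)\varphi(s)+s-\delta q.
\]
All roots lie in $(0,\delta q)$, because they satisfy $s=R(\Gamma(s))$. At a root, $U''>0$ is equivalent to $E'>0$. We also have $\sqrt{G}=q\sqrt{\varphi}+\sqrt{\gamma_{+}s(1-\varphi)}$.

We exhibit an interval of $q$ with the following properties. The extreme roots $s_{\pm}$ have $E'>0$, all other roots have $U>U(s_{-})$, the function $G$ increases beyond $s_{+}$, and $U(s_{-})-U(s_{+})$ changes sign. By continuity, this difference vanishes at some $q$, which proves the claim.

\emph{Finite alphabets.}
Let $H_{X}$ be the entropy of $X$, and let $\delta\to0$ with $\delta\log q\in[H_{X},3H_{X}]$. Nearest-point decoding gives $m(s)\leq Ce^{-cs}$ and $I(\infty)=H_{X}$. Boundedness of $X$ gives $|m'|\leq Cm$.

On a fixed interval starting at zero on which $\varphi'\geq1/2$, we have $E'>0$. It contains one root $s_{-}=O(\delta)$, and $U(s_{-})=\delta\log q+o(1)$.

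For $s\geq\delta q/2$, the functions $\varphi$, $\varphi'$, and $(\sqrt{\varphi})'$ are exponentially small in $s$, while $q\leq s^{2}$. Thus $E'=1+o(1)$, and there is one root $s_{+}\sim\delta q$ in this range. It satisfies $q/\gamma_{+}\to0$ and $U(s_{+})=2H_{X}+o(1)$, and $G$ increases beyond it.

Any other root has $\delta/2\leq\varphi\leq\delta$. Hence $s\to\infty$, $s=O(\log(1/\delta))$, and $\Gamma\leq s/\varphi\leq\delta^{-2}$. Its potential is $2H_{X}+\delta\log q+o(1)>U(s_{-})$. All the required properties follow.

\emph{Bernoulli--Gaussian signals.}
Put $\ell=\log(1/\rho)$ and $v(r)=\varphi(\rho r)/\rho$. Conditioning on whether $X$ is zero gives
\[
v(r)=\frac{r}{1+r}\Bigl(1+r\,\mathbb{E}\frac{Z^{2}}{1+\Xi}\Bigr),\qquad
\Xi=\frac{\rho\,e^{rZ^{2}/2}}{(1-\rho)\sqrt{1+r}}.
\]
As $\rho\to0$, dominated convergence gives $v(r)\to r$ in $C^{1}$ on compact sets. For $r\geq1$,
\begin{equation}\label{BG}
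v\geq c\min\{r,\ell^{3/2}r^{-1/2}\},\qquad |v-1|+r|v'|\leq Cr^{-1/2}(\ell+\log r)^{5/2}.
\end{equation}
For the first bound, restrict the expectation to $rZ^{2}\leq\ell$, where $\Xi\leq1$. For the second, differentiate under the expectation and substitute $y=\sqrt{r}Z$. The terms involving $\Xi$ are then at most $Cr^{-1/2}\int y^{2}(1+y^{2})\min\{1,\rho^{-1}\sqrt{1+r}\,e^{-y^{2}/2}\}\,dy$.

Since $2I(\rho r)=\rho\int_{0}^{r}v(u)\,du/u$, the first bound gives $2I(\rho\ell)\geq2c_{1}\rho\ell$ for a constant $c_{1}\in(0,1)$. Let $\log q\in[c_{1}\ell,3\ell]$. The root equation is
\[
v(r)(1-\rho r/q)+r/q=2.
\]
On $r\leq\ell^{2}$ it has exactly one solution. This solution tends to $2$, has $E'>0$, and gives $U(s_{-})=2\rho\log q+O(\rho)$.

On $r\geq\ell^{6}$, (\ref{BG}) gives $v\to1$ and $rv'\to0$ uniformly. Every root in this range has $r\sim q$ and $E'>0$, so there is exactly one. It has $\gamma_{+}\sim q$ and $U(s_{+})=2I(s_{+})+O(\rho)$. The integral formula and the bound $2I(\rho r)\leq2\rho(\ell+1)+\rho\log(1+r)$ yield
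\[
\log q+(2c_{1}-o(1))\ell\leq U(s_{+})/\rho\leq\log q+2\ell+O(1).
\]
Thus $U(s_{-})-U(s_{+})$ changes sign on the interval of $q$.

A root with $\ell^{2}<r<\ell^{6}$ has $v\to2$ and $\Gamma\leq\ell^{6}$. Its potential is at least $\rho\{2c_{1}\ell+2\log q-O(\log\ell)\}>U(s_{-})$. Finally, beyond $s_{+}$,
\[
r\frac{d}{dr}\frac{\sqrt{G(\rho r)}}{q\sqrt{\rho}}=o(1)+\Bigl(\frac{1}{2}+o(1)\Bigr)\frac{\sqrt{\gamma_{+}r}}{q}>0,
\]
so $G$ increases there.
\end{proof}

\end{document}
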